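# Exact convergence rates of an algorithm for variational inequalities with equilibrium and fixed point constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dinh (2015) proved that a hybrid extragradient-viscosity algorithm with cutting planes converges for variational inequalities with equilibrium and fixed point constraints. We determine how fast it can be made to converge, with Euclidean regularization and fixed linesearch constants, for Lipschitz-type bifunctions under a Lipschitz error bound. The best worst-case rate for the distance to the solution is exactly $k^{-1/6}$. When the lower problem is a variational inequality, the exact rate is $k^{-1/6}$ if the relaxation parameters have a prescribed positive lower bound, as in Dinh's theorem. Without that bound, it is $k^{-1/4}$ for nonincreasing viscosity parameters and $(\log k/k)^{1/2}$ for unrestricted ones. Each lower bound comes from one explicit monotone problem in $\mathbb R^3$, and holds at every iteration for all parameter sequences of the given class.

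## 1. Introduction

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $G:C\to\mathbb R^n$ and $T:C\to C$. For a bifunction $f$, put
$$S_f=\{u\in C: f(u,y)\ge0\ \ \forall y\in C\},\qquad S=S_f\cap\operatorname{Fix}(T).$$
Problem VIEFP$(C,f,T,G)$ is:
$$\text{Find }x^*\in S\text{ such that }\langle G(x^*),y-x^*\rangle\ge0\quad\forall y\in S.\tag{1}$$

Maingé (2008) treated the case in which $S_f$ comes from a monotone Lipschitz variational inequality. Dinh (2015) allowed $f$ to be pseudomonotone with respect to $S_f$, using the linesearch and cutting plane of Solodov and Svaiter (1999) and Dinh and Muu (2015). His algorithm has viscosity parameters $\lambda_k$ for $G$ and relaxation parameters $\mu_k$ for $T$. His theorem requires $\mu_k\ge\underline\mu>0$ and gives no rate.

For a single variational inequality with an error bound, Solodov (2003) and He (2006) obtained sublinear upper bounds for methods with such cuts. For bilevel problems with a monotone lower level, complexity bounds for regularized extragradient methods appear in Samadi and Yousefian (2023), Alves, Chen, and Fukuda (2025), and Dvurechensky, Marschner, Shtern, and Staudigl (2025). Pang (2015) gave slow examples for Haugazeau's method. We know of no matching upper and lower bounds for a method that combines linesearch cuts with viscosity steps.

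In this paper we find such bounds for $\|x^k-x^*\|$. We take the regularizer $\|\cdot\|^2$, fix the linesearch constants, and assume (H1)–(H5) below, which include a Lipschitz-type condition and an error bound. The exact rates are as follows.

| Parameters $\lambda_k,\mu_k\in[0,1)$ | Equilibrium constraint | Variational inequality constraint |
|---|---|---|
| $\mu_k\ge\underline\mu$ | $k^{-1/6}$ | $k^{-1/6}$ |
| $\lambda_k$ nonincreasing | $k^{-1/6}$ | $k^{-1/4}$ |
| unrestricted | $k^{-1/6}$ | $(\log k/k)^{1/2}$ |

Here $\underline\mu\in(0,(1-\mu)/2]$ is prescribed, where $\mu$ is the demicontractivity constant of $T$. Each rate is attained by explicit parameters that depend only on the constants in the assumptions. For each entry there is one problem on which no parameter sequences of that class do better, even if they are chosen adaptively or with full knowledge of the problem.

Two ingredients of our examples are classical. Cuts nearly parallel to the boundary give short steps (Solodov & Svaiter, 1999), and projections onto tangent sets make slow progress (see Bauschke & Borwein, 1993). To handle all parameter sequences at once, we track a slope that no viscosity step changes.

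Section 2 collects the assumptions and auxiliary facts. Section 3 recalls the algorithm and treats equilibrium constraints. Section 4 treats variational inequality constraints.

## 2. Preliminaries

The algorithm uses $f$ and its proximal parameter $\rho>0$ only through the product $\rho f$. Replacing $f$ by $\rho f/2$, we take $\rho=2$ without loss of generality. For $x\in C$, put
$$y(x)=\operatorname*{argmin}_{y\in C}\Big\{f(x,y)+\tfrac12\|y-x\|^2\Big\},\qquad r(x)=\|x-y(x)\|.$$

We use the following assumptions.

**(H1)** $f:C\times\mathbb R^n\to\mathbb R$ satisfies $f(x,x)=0$, and $f(x,\cdot)$ is convex. For some $L>0$ and all $x,x'\in C$, the function $f(x,\cdot)-f(x',\cdot)$ is $L\|x-x'\|$-Lipschitz.

**(H2)** $f(y,p)\le0$ for all $y\in C$ and $p\in S_f$.

**(H3)** $S\ne\emptyset$, and $T$ is closed and $\mu$-demicontractive with $\mu\in[0,1)$, that is,
$$\|T(x)-p\|^2\le\|x-p\|^2+\mu\|x-T(x)\|^2\qquad(x\in C,\ p\in\operatorname{Fix}(T)).$$

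**(H4)** $G$ is $\beta$-strongly monotone and $L_G$-Lipschitz.

**(H5)** For each bounded subset of $C$ there is $\kappa$ such that $\operatorname{dist}(x,S)\le\kappa\,(r(x)+\|x-T(x)\|)$ on that subset.

Assumptions (H2)–(H4) are those of Dinh. Condition (H1) is of the type used by Antipin (1995). It holds for
$$f(x,y)=\langle F(x),y-x\rangle+\phi(y)-\phi(x)$$
when $F$ is $L$-Lipschitz and $\phi$ is finite and convex. Under these assumptions $S$ is closed and convex, (1) has a unique solution, and $r(x)=0$ exactly when $x\in S_f$ (see Dinh, 2015).

The letters $c,K$ denote positive constants, independent of the iteration index, that may change from line to line. In lower bounds they are also independent of $\{\lambda_k\}$ and $\{\mu_k\}$. Subscripts on vectors denote coordinates.

**Lemma 2.1** *Under (H1), the function $r$ is $(2+L)$-Lipschitz. If $y=y(x)$, $z=x-t(x-y)$ with $0<t<1$, and $w$ is a subgradient of $f(z,\cdot)$ at $z$, then*
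$$\langle w,x-y\rangle\ge(1-Lt)\,r(x)^2.$$

*Proof* The optimality condition for $y$ is
$$f(x,p)-f(x,y)\ge\langle x-y,p-y\rangle\qquad\forall p\in C.\tag{2}$$
Take $p=y(x')$, exchange the roles of $x$ and $x'$, and add. By (H1), $\|y(x)-y(x')\|\le(1+L)\|x-x'\|$, which proves the first claim. Next, (H1) and (2) give
$$
\begin{aligned}
(1-t)\langle w,x-y\rangle&\ge f(z,z)-f(z,y)\\
&\ge f(x,z)-f(x,y)-Lt(1-t)r(x)^2\\
&\ge(1-t)(1-Lt)r(x)^2.\qquad\square
\end{aligned}
$$

**Lemma 2.2** (Maingé, 2008) *Under (H3), for $v\in C$, $p\in\operatorname{Fix}(T)$ and $0\le t\le1-\mu$,*
$$\|(1-t)v+tT(v)-p\|^2\le\|v-p\|^2-t(1-\mu-t)\|v-T(v)\|^2.$$

**Lemma 2.3** (Chung, 1954) *Let $0<p\le1$, $n_0>0$ and $b_j\ge0$. If*
$$b_{j+1}\le\Big(1-\frac2{j+n_0}\Big)b_j+\frac K{(j+n_0)^{1+p}}$$
*for all large $j$, then $b_j=O(j^{-p})$.*

All our examples are built from one operator. For $x\in\mathbb R^3$ with $x_2\ge0$, let
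$$q(x)=\frac{|x_1|}{|x_1|+x_2},\qquad g(x)=|x_1|\,q(x),\qquad \Phi_{\alpha,\alpha'}(x)=(\alpha x_1,\,-\alpha'g(x),\,0),$$
with $q(x)=0$ when $x_1=x_2=0$.

**Lemma 2.4** *If $0<\alpha'\le\alpha$, then $\Phi_{\alpha,\alpha'}$ is monotone and $2\alpha$-Lipschitz on $\{x_2\ge0\}$.*

*Proof* The operator is continuous, and it is $C^1$ where $x_2>0$. There the nonzero block of its Jacobian is
$$\begin{pmatrix}\alpha&0\\ \mp\alpha'q(2-q)&\alpha'q^2\end{pmatrix}.$$
This block has norm at most $2\alpha$. Its symmetric part has positive trace and determinant $\alpha'q^2\big(\alpha-\alpha'(2-q)^2/4\big)\ge0$. $\square$

## 3. The exact rate of the hybrid extragradient-viscosity algorithm for VIEFP$(C,f,T,G)$

**Algorithm 1** (Dinh, 2015, with $h=\|\cdot\|^2$ and $\rho=2$).

**Initialization.** Choose $x^0\in C$, $\eta\in(0,1)$ and $\{\lambda_k\},\{\mu_k\}\subset[0,1)$.

**Step 1.** Compute $y^k=y(x^k)$. If $y^k=x^k$, put $u^k=x^k$ and go to Step 4.

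**Step 2.** Try $t=\eta,\eta^2,\dots$, with $z=x^k-t(x^k-y^k)$ and a subgradient $w$ of $f(z,\cdot)$ at $z$, until
$$\langle w,x^k-y^k\rangle\ge\tfrac12\|x^k-y^k\|^2.\tag{3}$$
Call the accepted values $\eta_k,z^k,w^k$.

**Step 3.** Put $u^k=P_{C\cap H_k}(x^k)$, where $H_k=\{x:\langle w^k,x-z^k\rangle\le0\}$.

**Step 4.** Put $v^k=P_C(u^k-\lambda_kG(u^k))$.

**Step 5.** Put $x^{k+1}=(1-\mu_k)v^k+\mu_kT(v^k)$.

We write
$$a_k=\|x^k-x^*\|^2,\quad r_k=r(x^k),\quad e_k=\|u^k-x^k\|,\quad s_k=\|v^k-T(v^k)\|.$$

**Remark 3.1** By Lemma 2.1, $\eta_k\ge\underline\eta:=\eta\min\{1,1/(2L)\}$, and $\eta_k=\eta$ when $L\le1/2$. By (H2), $S\subseteq C\cap H_k$, so
$$\|u^k-p\|^2\le\|x^k-p\|^2-e_k^2\qquad\forall p\in S.\tag{4}$$
When $r_k>0$, the inclusion $u^k\in H_k$ gives
$$\langle w^k,x^k-u^k\rangle\ge\underline\eta\,\langle w^k,x^k-y^k\rangle\ge\underline\eta\,r_k^2/2.\tag{5}$$

The next lemma is a quantitative form of Lemmas 3.1 and 3.2 of Dinh (2015).

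**Lemma 3.1** *Assume (H1)–(H5), $\lambda_k\le\beta/(4L_G^2)$ and $\mu_k\le(1-\mu)/2$. Then the iterates are bounded, $e_k\ge cr_k^2$, and*
$$a_{k+1}\le(1-2\beta\lambda_k)a_k-c\,(e_k^2+\mu_ks_k^2)+K\lambda_k(r_k+s_k+\lambda_k).\tag{6}$$

*Proof* The map $I-\lambda_kG$ is $(1-\beta\lambda_k/2)$-Lipschitz. By (4) and Lemma 2.2,
$$\|x^{k+1}-x^*\|\le\|v^k-x^*\|\le(1-\beta\lambda_k/2)\|x^k-x^*\|+\lambda_k\|G(x^*)\|.$$
Hence $x^k,u^k,v^k$ are bounded, and so are $y^k,z^k$ by Lemma 2.1. By (H1), the functions $f(z^k,\cdot)$ are uniformly Lipschitz on each bounded set. Thus $w^k$ is bounded, and (5) yields $e_k\ge cr_k^2$.

Strong monotonicity and the inequality $\langle G(x^*),P_S(u^k)-x^*\rangle\ge0$ give
$$\|v^k-x^*\|^2\le(1-2\beta\lambda_k)\|u^k-x^*\|^2+2\lambda_k\|G(x^*)\|\operatorname{dist}(u^k,S)+K\lambda_k^2.$$
Since $\|v^k-u^k\|\le K\lambda_k$, condition (H5) at $v^k$ and Lemma 2.1 imply
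$$\operatorname{dist}(u^k,S)\le K(r_k+e_k+s_k+\lambda_k).$$
Now use (4), Lemma 2.2 and $2\beta\lambda_k\le1/2$. Young's inequality absorbs the term $K\lambda_ke_k$, and (6) follows. $\square$

The following lemma is the source of all our lower bounds. It shows that, to reach distance $\tau$ from the solution, the iterates must travel a total distance of order one in steps that end inside a layer of width $O(\tau^2)$.

**Lemma 3.2** *Assume (H1)–(H3). Let $n=3$, $0\in S$, and $G(x)=x-b$ with $b=(1,0,b_3)\in C$. Consider a run with $u^0_2\ge1$, and with $0\le u_1^k<1$ and $u_2^k>0$ for all $k$. Suppose that, for some $\omega\in(0,1]$ and all $k\ge1$,*
$$\Delta_k:=v_1^{k-1}-u_1^k\ge0,\qquad u_2^k-v_2^{k-1}\ge\omega\,\Delta_k\,q(u^k).\tag{7}$$
*If $\tau:=\|x^N\|\le\omega/16$, then*
$$\sum_{k\in J}\Delta_k\ge\frac14,\qquad\text{where }\ \Theta=\frac{32\tau^2}{\omega},\quad J=\{1\le k\le N:u_1^k\le\Theta\}.\tag{8}$$
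*In particular, if also $\Delta_k\le8(u_1^k)^3$ for all $k\geq 1$, then $\|x^N\|\ge cN^{-1/6}$ for all $N\ge1$, with $c$ depending only on $\omega$.*

*Proof* Since $v^k=(1-\lambda_k)u^k+\lambda_kb$, Step 4 preserves the slope seen from $b$:
$$\theta_k:=\frac{u_2^k}{1-u_1^k}=\frac{v_2^k}{1-v_1^k}.$$
By (7),
$$(1-v_1^{k-1})(\theta_{k-1}-\theta_k)=\theta_k\Delta_k-(u_2^k-v_2^{k-1})\le\Delta_k\big(\theta_k-\omega q(u^k)\big).\tag{9}$$
We have $\theta_0\ge1$. By (4), $0<\|u^N\|\le\tau$, so $\theta_N\le2\tau$. The sequence $\min\{\theta_k,4\tau\}$ therefore loses at least $2\tau$ between the indices $0$ and $N$.

Suppose it decreases at an index $k\le N$. Then $\theta_k<\min\{\theta_{k-1},4\tau\}$, and (9) forces $q(u^k)<4\tau/\omega\le1/4$. Since $u_2^k\le\theta_k$,
$$u_1^k=\frac{q(u^k)}{1-q(u^k)}\,u_2^k\le\Theta\le\frac18,$$
so $k\in J$. If (8) were false, we would have $v_1^{k-1}<1/2$ at every such index, and (9) would give $\theta_{k-1}-\theta_k\le8\tau\Delta_k$. The total loss would then be less than $2\tau$, a contradiction.

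For the last claim, either $\tau>\omega/16$, or (8) gives $8N\Theta^3\ge1/4$. $\square$

From now on, let
$$\Lambda_j=\frac1{\beta(j+n_0)},$$
with $n_0$ so large that $\Lambda_0\le\min\{\beta/(4L_G^2),(1-\mu)^2/4\}$.

**Theorem 3.3**

1. *Assume (H1)–(H5). If $\lambda_k=\Lambda_k$ and $0<\underline\mu\le\mu_k\le(1-\mu)/2$, then $\|x^k-x^*\|=O(k^{-1/6})$.*
2. *For each $\eta\in(0,1)$ there are a problem in $\mathbb R^3$ satisfying (H1)–(H5), with $f$ monotone and $T=I$, and a starting point, such that every run of Algorithm 1 satisfies $\|x^k-x^*\|\ge ck^{-1/6}$ for all $k\ge1$.*

*Proof* (1) Insert $e_k^2\ge cr_k^4$ in (6) and maximize over $r_k,s_k\ge0$. This gives
$$a_{k+1}\le(1-2\beta\lambda_k)a_k+K\lambda_k^{4/3}.$$
By Lemma 2.3, $a_k=O(k^{-1/3})$.

(2) Let $\varepsilon\le1/4$ be small in terms of $\eta$, and take
$$C=\{x:x_2\ge0\},\qquad G(x)=x-(1,0,0),$$
$$f(x,y)=\langle\Phi_{\varepsilon,\varepsilon^2}(x),y-x\rangle+|y_3|-|x_3|.$$
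By Lemma 2.4, $f$ is monotone and (H1) holds with $L=1/2$. Moreover,
$$x-y(x)=\big(\varepsilon x_1,\,-\varepsilon^2g(x),\,\operatorname{sgn}(x_3)\min\{|x_3|,1\}\big).$$
Hence $S=\{(0,t,0):t\ge0\}$, condition (H5) holds, and $x^*=0$.

Start at $x^0=(1/2,1,\eta\varepsilon^2/4)$. We claim that the iterates stay in
$$R=\{x:\ 0<x_1<1,\ \ x_2>0,\ \ 0<|x_3|\le(1+\eta)\eta\varepsilon^2x_1^2\}.$$
Step 4 preserves $R$ because $\lambda_k<1$. Consider Steps 1–3 at a point $x\in R$, omitting the index. The first trial is accepted, $z_1=(1-\eta\varepsilon)x_1$, and $z_3=(1-\eta)x_3\ne0$. The subgradient is therefore unique:
$$w=(\varepsilon z_1,\,-\varepsilon^2g(z),\,\operatorname{sgn}x_3).$$
The projection $x-\sigma w$ of $x$ onto the half-space lies in $C$, so it equals $u$. Here
$$\sigma=\frac{\eta\,\big(|x_3|+\varepsilon^2x_1z_1+\varepsilon^4g(x)g(z)\big)}{\|w\|^2}=\eta|x_3|+\eta\varepsilon^2x_1^2\,(1+O(\varepsilon)),$$
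uniformly on $R$. Consequently,
$$\eta^2-O(\varepsilon)\le\frac{\sigma-|x_3|}{\eta\varepsilon^2x_1^2}\le1+O(\varepsilon),\qquad u_1=x_1(1+O(\varepsilon)).$$
For small $\varepsilon$ we get $|u_3|=\sigma-|x_3|>0$ and $u\in R$, which proves the claim.

As $T=I$, we have $\Delta=x_1-u_1=\sigma\varepsilon z_1\le u_1^3$ for small $\varepsilon$. Also $z_1+z_2\le x_1+x_2$, so $q(z)\ge q(x)/2\ge q(u)/2$. Thus
$$u_2-x_2=\varepsilon\Delta\,q(z)\ge\tfrac\varepsilon2\Delta\,q(u).$$
Lemma 3.2 applies with $\omega=\varepsilon/2$. $\square$

## 4. Application to variational inequality and fixed point constraints

In this section $f(x,y)=\langle F(x),y-x\rangle$, with $F$ $L$-Lipschitz on $C$. Algorithm 1 then has $y^k=P_C(x^k-F(x^k))$ and $w^k=F(z^k)$.

In this case a short cutting step still makes progress, which the distance to $x^*$ does not record. We measure it with the regularized gap function of Fukushima (1992),
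$$\varphi(x)=\max_{y\in C}\Big\{\langle F(x),x-y\rangle-\tfrac12\|x-y\|^2\Big\}\ \ge\ \tfrac12r(x)^2.$$
Put $\varphi_k=\varphi(x^k)$ and $\gamma=\underline\eta/(2+4L)$.

**Lemma 4.1** *Under the assumptions of Lemma 3.1,*
$$\varphi_{k+1}\le(1-\gamma)\varphi_k+K(e_k^2+\lambda_k+\mu_ks_k).\tag{10}$$

*Proof* Let $x,x'\in C$. Testing the maximum that defines $\varphi(x)$ at $y(x')$ gives
$$\varphi(x')-\varphi(x)\le\langle F(x),x'-x\rangle+(L+1)\,r(x')\|x'-x\|+\tfrac12\|x'-x\|^2.\tag{11}$$
In particular, $\varphi$ is Lipschitz on bounded sets.

Suppose $r_k>0$. Since $\|w^k-F(x^k)\|\le Lr_k$, the test (3) yields
$$\varphi_k\le\langle F(x^k),x^k-y^k\rangle\le(1+2L)\langle w^k,x^k-y^k\rangle.$$
By (5), therefore,
$$\langle F(x^k),u^k-x^k\rangle\le-2\gamma\varphi_k+Lr_ke_k.$$
Apply (11) with $x=x^k$ and $x'=u^k$. Using $r(u^k)\le r_k+(2+L)e_k$, $r_k^2\le2\varphi_k$ and Young's inequality, we obtain
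$$\varphi(u^k)\le(1-2\gamma)\varphi_k+K(r_ke_k+e_k^2)\le(1-\gamma)\varphi_k+Ke_k^2.$$
If $r_k=0$, both sides vanish. Finally, $\|x^{k+1}-u^k\|\le K\lambda_k+\mu_ks_k$, which gives (10). $\square$

**Theorem 4.2** *Assume (H2)–(H5), with $F$ $L$-Lipschitz.*

1. *If $\lambda_k=\Lambda_k$ and $\mu_k=\sqrt{\Lambda_k}$, then $\|x^k-x^*\|=O(k^{-1/4})$.*
2. *Let $k_0=0$ and $k_j=k_{j-1}+1+\lceil(2/\gamma)\log(j+1)\rceil$. Put $\lambda_{k_j}=\Lambda_j$ and $\mu_{k_j}=(1-\mu)/2$, and put $\lambda_k=\mu_k=0$ at all other indices. Then $\|x^k-x^*\|=O\big((\log k/k)^{1/2}\big)$.*

*Proof* (1) Let $E_k=a_k+\mu_k\varphi_k$. Since $\mu_{k+1}\le\mu_k$ and $\mu_k^2=\lambda_k$, inequalities (6) and (10) give
$$
\begin{aligned}
E_{k+1}\le{}&(1-2\beta\lambda_k)a_k+(1-\gamma)\mu_k\varphi_k-(c-K\mu_k)e_k^2\\
&-c\mu_ks_k^2+K\lambda_k(r_k+s_k)+K\lambda_k^{3/2}.
\end{aligned}
$$
By Young's inequality,
$$K\lambda_k(r_k+s_k)\le\tfrac\gamma2\mu_k\varphi_k+c\mu_ks_k^2+K'\lambda_k^{3/2}.$$
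For large $k$ we have $K\mu_k\le c$ and $2\beta\lambda_k\le\gamma/2$, so
$$E_{k+1}\le(1-2\beta\lambda_k)E_k+K\lambda_k^{3/2}.$$
Lemma 2.3 gives $E_k=O(k^{-1/2})$.

(2) For $j\ge1$, put $b_j=a_{k_{j-1}+1}$ and $\Sigma_j=\sum_{k_{j-1}<k<k_j}e_k^2$. By (4), (10) and the choice of $k_j$,
$$a_{k_j}\le b_j-\Sigma_j,\qquad r_{k_j}^2\le K(j^{-2}+\Sigma_j).$$
Apply (6) at $k=k_j$ and maximize over $s_{k_j}$. This yields
$$
\begin{aligned}
b_{j+1}&\le(1-2\beta\Lambda_j)b_j-\tfrac12\Sigma_j+K\Lambda_j\sqrt{\Sigma_j}+K\Lambda_j^2\\
&\le(1-2\beta\Lambda_j)b_j+K\Lambda_j^2.
\end{aligned}
$$
Hence $b_j=O(1/j)$. For $k_{j-1}<k\le k_j$ we have $a_k\le b_j$ and $j\le k\le Kj\log(j+1)$. Thus $a_k\le K\log(k+1)/k$. $\square$

We now show that neither of these bounds can be improved, and that the condition $\mu_k\ge\underline\mu$ rules both of them out.

**Theorem 4.3** *Fix $\eta\in(0,1)$. In each part below there are a problem in $\mathbb R^3$ satisfying (H1)–(H5), with $F$ monotone and Lipschitz, and a starting point, such that the stated bounds hold for all $k\ge1$.*

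1. *Given $\underline\mu\in(0,1)$, the problem can be chosen with $T$ a metric projection and $S_f\subseteq\operatorname{Fix}(T)$, so that every run with all $\mu_j\ge\underline\mu$ satisfies*
$$\|x^k-x^*\|\ge ck^{-1/6}.$$
2. *The problem can be chosen with $T=I$, so that every run satisfies*
$$\|x^k-x^*\|\ge c\,(\log k/k)^{1/2},$$
*and every run with nonincreasing $\{\lambda_j\}$ satisfies $\|x^k-x^*\|\ge ck^{-1/4}$.*

*Proof* In both parts we take
$$C=\mathbb R\times\mathbb R_+^2,\qquad F=\Phi_{\alpha,\alpha'}+(0,0,\Gamma),\qquad G(x)=x-b,\qquad x^0=(0,1,0),$$
with $0<\alpha'\le\alpha$, $\Gamma>0$ and $b_2=0$. Then
$$x-y(x)=\big(\alpha x_1,\,-\alpha'g(x),\,\min\{x_3,\Gamma\}\big).$$
Hence $S_f=\{(0,t,0):t\ge0\}$. In both parts $T$ fixes this ray, so $S=S_f$, condition (H5) holds, $x^*=0$ and $u^0=x^0$.

**Part 1.** Put $M=18/\underline\mu$ and
$$F(x)=\big(Mx_1,\,-g(x),\,M^2/2\big),\qquad b=(1,0,0),$$
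$$T=P_D,\qquad D=\{x:x_3\ge x_1^2/2\}.$$
For $v\in C$ with $v_3\le v_1^2/2$, the point $p=T(v)$ satisfies
$$p_3=p_1^2/2,\qquad v=p+\nu\,(p_1,0,-1),\qquad 0\le\nu\le p_1^2/2.\tag{12}$$
In particular, $T(C)\subseteq C$. We prove by induction that $u^k$ belongs to
$$R=\{x:\ 0\le x_1<1,\ \ x_2>0,\ \ 0\le x_3\le x_1^2/2\},$$
and we verify (7) at the same time.

Let $u^{k-1}\in R$. Then $v=v^{k-1}\in R$. By (12), the point $x=x^k$ satisfies $x_2=v_2$ and $p_1\le x_1\le v_1\le\frac32p_1$, and also
$$\tfrac29\underline\mu\,x_1^2\le x_3\le\tfrac12x_1^2,\qquad 0\le v_1-x_1\le\tfrac12x_1^3.\tag{13}$$
If $x_1=0$, then $u^k=x=v$ and there is nothing to prove. Assume $x_1>0$.

*The linesearch.* We have $x-y=(Mx_1,-g(x),x_3)$, so
$$M^2x_1^2\le\|x-y\|^2\le(M^2+2)x_1^2.$$
At a trial value $t\in(0,1]$ we have $z_1=(1-tM)x_1$, and the left side of (3) is
$$\psi(t)=M^2(1-tM)x_1^2+g(z)g(x)+\tfrac12M^2x_3,\qquad 0\le g(z)g(x)\le|1-tM|\,x_1^2.$$
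The test therefore passes if $tM\le1/4$ and fails if $tM\ge1$. If it passes with $tM<1$, then $(M^2+1)(1-tM)\ge M^2/4$, so $1-tM\ge1/5$. Thus the accepted value satisfies
$$\eta/4\le tM\le4/5,\qquad \tfrac12M^2x_1^2\le\psi(t)\le2M^2x_1^2.$$

*The cut.* Since $M^4/4\le\|w\|^2\le M^4$, the number $\sigma=t\psi(t)/\|w\|^2$ satisfies
$$\frac{\eta\,x_1^2}{8M^3}\le\sigma\le\frac{8x_1^2}{M^3}.$$
By (13), $\sigma M^2/2\le4x_1^2/M\le x_3$. So $x-\sigma w\in C$, and
$$u=x-\sigma w=\big(x_1-\sigma Mz_1,\ \ x_2+\sigma g(z),\ \ x_3-\sigma M^2/2\big).$$
We have $0\le x_1-u_1\le x_1^3/2$ and $u_1^2/2\ge x_1^2/2-\sigma M\ge u_3$. Hence $u\in R$, and (13) gives
$$0\le\Delta_k\le x_1^3\le8u_1^3.$$
Since $z_1\ge x_1/5$ and $z_1+z_2\le x_1+x_2$, we have $g(z)\ge x_1q(x)/25$. Therefore
$$u_2-v_2=\sigma g(z)\ge\frac{\eta}{200M^3}\,x_1^3\,q(x)\ge\frac{\eta}{200M^3}\,\Delta_k\,q(u).$$
Lemma 3.2 completes Part 1.

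**Part 2.** Put
$$F(x)=\big(x_1/4,\,-g(x)/4,\,1\big),\qquad b=(1,0,1),\qquad T=I.$$
Here $L=1/2$, so $\eta_k=\eta$. Step 4 preserves the set
$$R=\{x:\ 0\le x_3\le x_1<1,\ \ x_2>0\}.$$

Consider Steps 1–3 at $x\in R$ with $x_1>0$. Then $\frac34x_1\le z_1\le x_1$ and $q(z)\ge\frac34q(x)$. The optimality conditions for the projection onto the polyhedron $C\cap H$ give a multiplier $\sigma>0$ such that
$$u=\big(x_1-\Delta,\ \ x_2+\Delta\,q(z),\ \ \max\{x_3-\sigma,0\}\big),\qquad\Delta=\sigma z_1/4,$$
and $\langle w,x-u\rangle=\eta\langle w,x-y\rangle$. The last equation implies
$$\tfrac14z_1\Delta+x_3-u_3\le\eta x_3+\tfrac18x_1z_1.$$
We deduce that
$$
u_3\ge(1-\eta)x_3-x_1^2,\qquad
\Delta\le\begin{cases}x_1(x_3-u_3)/4&\text{if }u_3>0,\\ x_1/2&\text{if }u_3=0.\end{cases}\tag{14}
$$
These bounds also hold when $x_1=0$, since then $u=x$. They show that $u\in R$ and $u_1\ge x_1/2$. As $q(u)\le q(x)$, condition (7) holds with $\omega=3/4$.

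Step 4 gives $u_i^k\le x_i^{k+1}\le u_i^k+\lambda_k$ for $i=1,3$. From this and its formula we obtain
$$\lambda_k\le x_3^{k+1},\qquad \sum_{k=i}^{j}\Delta_k\le x_1^i+\sum_{k=i}^{j-1}\lambda_k\quad(1\le i\le j).\tag{15}$$

Fix $N$ and put $\tau=\|x^N\|$. We may assume that $\tau$ is below a small constant depending on $\eta$, since otherwise both bounds hold. Take $\Theta$ and $J$ from (8), and let $J_0=\{k\in J:u_3^k=0\}$. For $k\in J$ we have $x_3^k\le x_1^k\le2\Theta$. By (8) and (14),
$$\frac14\le N\Theta^2+\sum_{k\in J_0}\Delta_k,\qquad x_3^k\le\frac{4\Theta^2}{1-\eta}\quad(k\in J_0).\tag{16}$$

*Case 1: $\{\lambda_k\}$ is nonincreasing.* If $J_0\ne\emptyset$, let $i=\min J_0$. By (15) and (16), $\lambda_k\le4\Theta^2/(1-\eta)$ for all $k\ge i-1$. So, whether or not $J_0$ is empty,
$$\frac14\le N\Theta^2+2\Theta+\frac{4N\Theta^2}{1-\eta}.$$
For small $\Theta$ this gives $N\Theta^2\ge c$, that is, $\tau\ge cN^{-1/4}$.

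*Case 2: $\{\lambda_k\}$ is arbitrary.* Put $W_k=x_3^k+(x_1^k)^2$ and $B=8/(1-\eta)$. From (14) and $x_1^k\le2x_1^{k+1}$ we get $W_k\le BW_{k+1}$ for every $k$. By (16), $W_j\le B\Theta^2$ for $j\in J_0$.

Let $\ell=\lfloor\log(1/\Theta)/\log B\rfloor\ge1$. If $i,j\in J_0$ and $0\le j-i<\ell$, then
$$\sum_{k=i}^{j-1}\lambda_k\le\sum_{k=i+1}^{j}W_k\le B^{\ell}\Theta^2\le\Theta.$$
By (15), any $\ell$ consecutive indices thus contribute at most $3\Theta$ to the sum in (16). Therefore
$$\frac14\le N\Theta^2+3\Theta\Big(\frac N\ell+1\Big).$$
Since $\ell\Theta\le1$ and $\Theta$ is small, we conclude that
$$N\ge c\ell/\Theta\ge c\,\tau^{-2}\log(1/\tau).$$
If $\tau\le N^{-1/4}$, this gives $\tau^2\ge c\log N/N$. If $\tau>N^{-1/4}$, that bound is immediate. $\square$

**Remark 4.1** In Part 1 the trial value $t=1$ always fails, and $P_{H_k}(x^k)$ always lies in $C$. The bound $k^{-1/6}$ therefore persists if the linesearch starts at $t=1$, as in Solodov and Svaiter (1999). It also persists if Step 3 is replaced by $u^k=P_C(P_{H_k}(x^k))$, the update of Iusem and Svaiter (1997).

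## 5. Conclusion

Under (H1)–(H5), with Euclidean regularization and fixed $\rho,\eta,\underline\mu$, Dinh's convergence theorem can be strengthened to the rate $k^{-1/6}$ and no further. This remains true for monotone variational inequalities in $\mathbb R^3$ with a redundant fixed point constraint. For variational inequality constraints, letting the relaxation parameters vanish gives the rate $k^{-1/4}$, which is optimal for nonincreasing viscosity parameters. Applying $G$ and $T$ only intermittently gives $(\log k/k)^{1/2}$, which is optimal for all parameter sequences in $[0,1)$. For nonsmooth bifunctions, neither change improves the worst case.
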